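\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\wm}{w_{\max}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{flushleft}
{\Large\bf Any wiring diagram can emerge from nearly uniform weights under a suitable STDP window in linear Poisson networks}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Spike timing dependent plasticity (STDP) couples the synapses of a recurrent network through motifs of all orders. In simulations, this coupling produces synfire chains and cell assemblies without structured input. Here we prove that it can produce any directed graph. We consider $N\ge3$ identical linear Poisson neurons with a common constant input, a delayed synaptic current and hard bounds on the weights. The initial weights are a small, continuously distributed random perturbation of a uniform network in which each neuron's incoming weights sum to at most $1/2$. We require the target network to fire more slowly than the uniform one. A choice of the upper bound ensures this for every graph except the complete graph, which is trivial to produce. We show that for every such target and every $\delta>0$ there is one STDP window, shared by all synapses, under which the averaged dynamics reach the target exactly, up to relabelling of the neurons, with probability at least $1-\delta$. The spiking network follows these dynamics in the limit of slow learning. The window is tailored to the target, and we give no bound on its complexity.

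\section*{Author Summary}

A synapse that obeys STDP sees the spikes of only two neurons. If all neurons are alike and receive the same constant input, one might expect such a rule to build only simple, repetitive circuits. We show that in a standard model of spiking neurons there is no such limit. Starting from nearly equal weights of moderate strength, a suitably shaped STDP window assigns a different role to every neuron and then wires the neurons according to a prescribed diagram. The windows used in the proof need not resemble those measured in experiments.

\section*{Introduction}

How much of the structure of a neural circuit can be specified by its plasticity rule alone? In a recurrent network, STDP is driven by spike correlations, and these depend on the entire connectivity \cite{hawkes,pernice}. A local rule therefore creates interactions between distant synapses \cite{ocker}. Ravid Tannenbaum and Burak \cite{rtb} wrote these interactions as an exact sum over structural motifs in networks of linear Poisson neurons. They asked whether STDP can create global order autonomously, and how the shape of the STDP window selects that order. Their simulations, in networks of about twenty neurons, gave two examples: wide synfire chains and self connected assemblies.

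Other studies have also concentrated on particular structures. Thin chains form under STDP and heterosynaptic competition \cite{fiete}. Wider chains and repeating sequences appear in simulations that combine several forms of plasticity \cite{zheng,shao}. The formation and maintenance of assemblies have been examined by reduced theories and simulation \cite{ockerdoiron,montangie,manz}. A laminar circuit has been obtained by assigning different STDP rules to different projections \cite{olson}. These works leave open which structures a single rule can produce when nothing distinguishes the neurons in advance.

We answer this question for excitatory networks of linear Poisson neurons with a synaptic latency. Every directed graph can emerge from nearly uniform random weights, with probability arbitrarily close to one, for a suitable window and suitable weight bounds. No inhibition, heterosynaptic competition or self-depression is needed.

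\paragraph{Emergence of a prescribed structure.}
It is easy to make a binary connectivity stable, since it suffices that strong synapses grow and weak ones decay. Emergence requires much more. The initial state is close to symmetric, and the dynamics must direct almost all of its random perturbations to the same unlabelled graph. Nor can the drift be prescribed freely. For example, between two neurons without a common ancestor it is proportional to the product of their rates, whatever the window.

Our proof rests on two mechanisms. First, high order motifs allow the leading eigenvalue of the connectivity to act as a clock, so that a fixed window executes a sequence of different operations. Second, these operations can sort random differences between the neurons into a prescribed list of distinct labels. The idea of steering a whole set of initial states with one control comes from control theory and its applications to deep networks \cite{agrachevsarychev,lilinshen}. In the present setting there is no external controller, and the network must supply its own clock.

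\section*{Results}

\subsection*{The network and its synaptic drift}

There are $N\ge3$ neurons. The weight from $j$ to $i$ is $W_{ij}\in[0,\wm]$, and $W_{ii}=0$. The spike train $S_i$ has intensity
\[
\lambda_i(t)=b+\sum_kW_{ik}(t^-)\int_{[0,t)}a(t-t')\,S_k(dt'),\qquad b>0 .
\]
Each pair of spikes $t_i,t_j$ changes $W_{ij}$ by $\eta F(t_i-t_j)$ when the later spike occurs. After every spike the weights are clipped to $[0,\wm]$. By a \emph{window} $F$ we mean a smooth function of compact support. We assume throughout:
\begin{quote}
(L) The synaptic current $a$ is a bounded probability density on $[0,\infty)$. Its Fourier transform $\tilde a(\omega)$ is nonzero for large $\omega$, and its continuous phase is unbounded as $\omega\to\infty$.
\end{quote}
The current used in \cite{rtb} satisfies (L) for every latency $d>0$, because its transform is $e^{-i\omega d}$ times a rational function.

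Let $\rho(W)$ be the spectral radius, let $\one$ be the vector of ones, and let $\off$ erase the diagonal of a matrix. We write $|\cdot|$ for the Euclidean norm of vectors and matrices. For fixed weights with $\rho(W)<1$, the firing rates are $r=b(I-W)^{-1}\one$. With $D=\diag(r)$, the mean drift is \cite{rtb}
\begin{equation}\label{drift}
\Delta_F(W)=\off\Big[f_0\,rr^T+\sum_{\alpha+\beta\ge1}f_{\alpha,\beta}\,W^\alpha D\,(W^T)^\beta\Big].
\end{equation}
Here $f_0=\int F$ and $f_{\alpha,\beta}=\int Fc_{\alpha,\beta}$, where $c_{\alpha,\beta}$ is the convolution of $\alpha$ copies of $a(t)$ and $\beta$ copies of $a(-t)$. The \emph{averaged dynamics} are $\dot W=\Delta_F(W)$, with a weight held at a bound while its drift points outward.

\subsection*{Self organization into an arbitrary graph}

Fix $w_0$ with
\begin{equation}\label{level}
0<w_0<\wm,\qquad \rho_0:=(N-1)w_0\le\tfrac12 .
\end{equation}
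In the uniform network $W_0=w_0\off(\one\one^T)$, every neuron fires at rate $r_0=b/(1-\rho_0)$. Let $A$ be the adjacency matrix of a directed graph without loops. We call $A$ \emph{admissible} if $\rho(\wm A)<1$ and all firing rates in the network $\wm A$ are less than $r_0$. A \emph{copy of the target} is a matrix $\wm\Pi A\Pi^T$, where $\Pi$ is a permutation matrix.

Every graph other than the complete graph is admissible when $\wm$ is close enough to $w_0$. This follows by continuity, because all entries of
\[
r_0\one-r(w_0A)=(I-W_0)^{-1}(W_0-w_0A)\,r(w_0A)
\]
are positive. The complete graph is produced by any nonzero window $F\ge0$ when $(N-1)\wm<1$. A graph with in-degrees at most $M$ is admissible whenever $M\wm<\rho_0$.

For a perturbation $Z$ with zero diagonal, set
\[
h(Z)=Z^T\one-\kappa Z\one,\qquad \kappa=\frac{1-\rho_0}{1+w_0}.
\]
Thus $h_i$ compares the excess output of neuron $i$ with its excess input. We call $Z\ne0$ \emph{$c$-separated} if $|h_i-h_j|\ge c|Z|$ for all $i\ne j$.

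\begin{theorem}\label{main}
Assume \emph{(L)} and \eqref{level}, and let $A$ be admissible. For every $c>0$ there are a window $F$ and a number $\sigma_0>0$ with the following property. For every $c$-separated $Z$ with $|Z|\le\sigma_0$, the averaged dynamics started at $W_0+Z$ reach a copy of the target in finite time and remain there.
\end{theorem}

\begin{theorem}\label{random}
Under the same assumptions, let $\delta>0$, and let $Z$ be a bounded random matrix with zero diagonal whose other entries have a joint density. There are a window $F$ and $\sigma_0>0$ such that the following hold for $W(0)=W_0+\sigma Z$ and every $0<\sigma\le\sigma_0$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, the averaged dynamics reach a copy of the target and remain there.
\item[(b)] There is $T_0$ such that, for all $T>T_0$ and $\delta'>0$, the spiking network satisfies
\[
\liminf_{\eta\to0}\ \mathbb P\Big(\min_\Pi\ \sup_{T_0\le t\le T}\big|W(t/\eta)-\wm\Pi A\Pi^T\big|\le\delta'\Big)\ge1-\delta .
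\]
\end{enumerate}
\end{theorem}

Synfire chains of any width and length, and assemblies of any prescribed sizes, are special cases. The relabelling cannot be avoided, because the dynamics commute with permutations of the neurons. We now describe the ingredients of the proof. All proofs are given in \emph{Methods}.

\subsection*{High order motifs provide a clock}

Define the \emph{clock} by $\tau=\rho_0-\rho(W)$. Near $W_0$, the number $\rho=\rho(W)$ is a simple eigenvalue. Normalize its right and left eigenvectors by $\one^Tu=N$ and $v^Tu=1$. Put
\[
y_0=-\frac{N^2w_0}{r_0(N-1+\kappa)}\big(Dv-(v^TDv)u\big),\qquad
y_k=\Big(W+\frac{\rho}{N-1}I\Big)^ky_0 ,
\]
and define vector fields on the space of matrices with zero diagonal by
\[
U=-\frac{N\,v^TDv}{(N-1)r_0}\off(uu^T),\qquad X_k=-\off(u\,y_k^T).
\]
They are defined on a small neighbourhood $\mathcal O$ of $W_0$, which is fixed in \emph{Methods}. A \emph{gated field} is a finite sum
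\[
Y=\chi(\tau)\,U+\sum_k\big[\chi_k(\tau)X_k+\psi_k(\tau)X_k^T\big]
\]
with piecewise smooth coefficients. Gated fields commute with relabelling. We write $Y\tau$ for the derivative of $\tau$ along $Y$.

\begin{proposition}\label{gate}
Let $0<\tau_e<\rho_0/4$. Let $Y$ be a gated field whose coefficients are smooth and vanish on a neighbourhood of $[\tau_e,\infty)$, and extend it by zero to $\mathcal G=\mathcal O\cup\{\tau>\tau_e\}$. Let $V$ be an expression of the form \eqref{drift} with finitely many nonzero coefficients, chosen arbitrarily. Then $Y+V$ is a limit of drifts $\Delta_F$, in $C^2$ on compact subsets of $\mathcal G$.
\end{proposition}

As long as $\tau$ increases, the coefficients of a gated field act as time dependent controls, although the window itself never changes.

\subsection*{Identical neurons acquire prescribed labels}

Let $H=\one^\perp$, and let $P$ be the orthogonal projection onto $H$. We regard the entries of $s=Py_0$ as labels of the neurons. To first order in $Z$, the vector $s$ is proportional to $Ph(Z)$. Let $L_s$ be the symmetric operator $P\diag(s)$ on $H$. In the regime that we use, $X_k$ moves the labels with velocity $L_s^ks$ to leading order. Write
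\[
\mathcal C_N=\{s\in H:\ s_1>\dots>s_N\}.
\]

\begin{proposition}\label{sort}
For each $N\ge3$ there is $s^*\in\mathcal C_N$ with the following property. Every compact $K\subset\mathcal C_N$ can be mapped into any given neighbourhood of $s^*$ by a finite composition of flows $\dot s=\phi(L_s)s$, where each $\phi$ is a polynomial.
\end{proposition}

After this sorting, the label of a neuron is determined by its initial rank, up to an arbitrarily small error.

\subsection*{Labels are converted into connections}

Call $W\in\mathcal O$ \emph{cyclic} if $u,y_0,\dots,y_{N-2}$ form a basis of $\R^N$. A gated field \emph{carries} one set into another if every trajectory from the first reaches the second, while staying in $\mathcal O$ with $\dot\tau>0$. At a jump of the coefficients we require $\dot\tau>0$ on both sides. Level sets of $\tau$ are taken within $\mathcal O$.

\begin{proposition}\label{steer}
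Let $\mathcal E$ be a nonempty open subset of the level set $\{\tau=\tau_e\}$, invariant under relabelling. Let $\Gamma(\tau)$, $0<\tau\le\tau_e$, be a continuous curve in $\mathcal O$ parametrized by the clock, with $\Gamma(\tau_e)$ cyclic. Then for some $\tau_2\in(0,\tau_e)$, a gated field carries a neighbourhood of $\Gamma(\tau_2)$ in its level set into $\mathcal E$.
\end{proposition}

The last stage uses only the two coefficients $f_{1,0}=1$ and $f_0=-\theta$:
\begin{equation}\label{lockfield}
V_{ij}=r_j\,(W_{ij}-\theta r_i),\qquad \theta=w_0/r_0 .
\end{equation}
This field vanishes at $W_0$.

\begin{proposition}\label{lock}
Assume \eqref{level} and let $A$ be admissible. There are a set $\mathcal B$, open relative to the allowed weights, and arbitrarily small $\tau_e>0$ with the following properties.
\begin{enumerate}
\item[(a)] We have $\tau>\tau_e$ on $\overline{\mathcal B}$. Under any Lipschitz field close enough to $V$ on $\overline{\mathcal B}$, the clipped dynamics started in $\mathcal B$ reach $\wm A$ in finite time and remain there.
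\item[(b)] The level set $\{\tau=\tau_e\}$ has a nonempty open subset $\mathcal E$ on which $V\tau>0$, and from which the trajectories of $V$ enter $\mathcal B$. On the way, $\tau>\tau_e$ and all weights lie in $(0,w_0)$.
\end{enumerate}
\end{proposition}

The network thus passes through five stages. The initial differences grow until they start the clock. The labels are sorted. The sorted state is amplified. It is steered into $\mathcal E$. Finally the gated terms switch off, and the low order terms drive every weight to the correct bound.

\section*{Discussion}

In the linear Poisson model with a synaptic latency, the locality of STDP and the equivalence of the neurons place no restriction on which graphs can emerge autonomously. The two structures found in \cite{rtb} are instances of a general capacity of high order synaptic interactions. Any general argument that excludes a wiring diagram must therefore use further information, such as the shape of the window, the strength of the coupling or the initial weights.

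\paragraph{Scope of the result}
The theorems assert existence. We do not estimate the amplitude, duration or number of lobes of the window, the spread $\sigma_0$, or the required learning rate. In particular, we do not prove convergence for the specific windows simulated in \cite{rtb}. For spiking neurons, persistence is proved on every bounded interval of the slow time $\eta t$. The restrictions on the coupling strength and on the target rates come from Proposition~\ref{lock}.

\paragraph{Initial weights}
Broad initial distributions can be accommodated if plasticity has two phases. Suppose that linear self-depression and constant growth, as in \cite{rtb}, first act alone with equilibrium weight $w_0$. They turn $W(0)$ into $W_0+\sigma(W(0)-W_0)$, with $\sigma$ decaying exponentially in time. If STDP replaces them after a sufficiently long time, Theorem~\ref{random} applies to any initial law with a density. We do not know whether one fixed rule suffices for such laws. We have also not treated exactly equal initial weights, where spike noise would have to break the symmetry.

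\section*{Methods}

\subsection*{Coordinates near the uniform network}

At $W_0$ we have $u=\one$ and $v=\one/N$, and $W_0$ acts on $H$ as $-w_0I$. Write $\delta$ for first order variations under $W=W_0+Z$. Differentiating the eigenvector equations and $(I-W)r=b\one$ gives
\begin{equation}\label{first}
\delta\tau=-\frac{\one^TZ\one}N,\qquad
\delta u=\frac{PZ\one}{Nw_0},\qquad
\delta v=\frac{PZ^T\one}{N^2w_0},\qquad
P\delta r=\frac{r_0PZ\one}{1+w_0}.
\end{equation}
The subspace $v^\perp$ is invariant under $W$ and contains all $y_k$. Near $W_0$, the projection $P$ maps it bijectively onto $H$. Define an operator $B$ on $H$ by
\[
BPy=P\Big(W+\frac\rho{N-1}I\Big)y=P\Big(Z-\frac\tau{N-1}I\Big)y,\qquad y\in v^\perp .
\]
Then $Py_k=B^ks$. The trace of $B$ is zero, since the eigenvalues of $W$ on $v^\perp$ sum to $-\rho$. Using
$P\,\delta\big(Dv-(v^TDv)u\big)=P\delta r/N+r_0\,\delta v-r_0\,\delta u/N$, we obtain
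\begin{equation}\label{sB}
\delta s=-\frac{Ph(Z)}{N-1+\kappa},\qquad \delta B=PZ|_H-\frac{\delta\tau}{N-1}I .
\end{equation}

Suppose that $\delta\tau$ and $\delta B$ vanish. Then $Z=p\one^T+\one q^T$ with $p,q\in H$, and the zero diagonal forces $q=-p$. In this case $h(Z)=-(1+\kappa)Np$, so $\delta s=0$ implies $Z=0$. The variables $(\tau,s,B)$ have total dimension $1+(N-1)+((N-1)^2-1)=N(N-1)$. They are therefore smooth local coordinates. Since $L_s$ is also traceless, we may use instead
\[
x=(\tau,s,n),\qquad n=B-L_s .
\]
Relabelling acts linearly on $x$. We take $\mathcal O=\{|\tau|<\delta_0,\ |(s,n)|<\delta_0\}$, with $\delta_0<\rho_0/4$ so small that on $\mathcal O$:
\begin{itemize}
\item all weights lie strictly between the bounds, and all row sums are less than $1$;
\item all eigenvalues other than $\rho$ have modulus less than $3\rho_0/4$, which is possible because $w_0\le\rho_0/2$;
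\item $U\tau>0$, and the rank condition verified after \eqref{bracket} holds.
\end{itemize}

By \eqref{first} and \eqref{sB}, the direction $Z=-\off(\one y^T)$ with $y\in H$ gives $\delta x=(0,y,0)$. The direction $Z=U(W_0)$ gives $\delta x=(1,0,0)$. Hence, in these coordinates,
\begin{equation}\label{normal}
U=(1,0,0)+O(|x|),\qquad X_k=\big(0,(L_s+n)^ks,0\big)+O(|x|^{k+2}).
\end{equation}
We also need the second order effect of $X_0$ on the clock. Since $v^Ty_0=0$,
\[
X_0\tau=-v^TX_0u=\sum_i(y_0)_i\big[u_i-v_iu_i^2-(N-1)v_i\big].
\]
The bracket vanishes at $W_0$, and its variation is $(1-2/N)\,\delta u-N\delta v$. In the direction $(0,s,0)$ we have $Z\one=s$ and $Z^T\one=-(N-1)s$. Therefore
\begin{equation}\label{start}
X_0\tau=c_0|s|^2+O\big(|s|\,(|\tau|+|n|+|s|^2)\big),\qquad c_0=\frac{N^2-2}{N^2w_0}>0 .
\end{equation}

\subsection*{Realizing gated fields: proof of Proposition~\ref{gate}}

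\paragraph{Finite motif sums}
On $\mathcal G$ we have $\rho<q:=3/4$. On any compact subset, Cauchy's formula on $|z|=q$ bounds the $C^2$ norm of $W\mapsto W^\alpha$ by $Cq^\alpha$. To approximate all finite motif sums, it thus suffices to show that
\[
F\mapsto\big(f_0,\ (q^{\alpha+\beta}f_{\alpha,\beta})_{\alpha+\beta\ge1}\big)
\]
has dense range in $\R\oplus\ell^1$.

Suppose that a bounded family $(g_0,g_{\alpha,\beta})$ annihilates the range. Then $g_0+\sum g_{\alpha,\beta}q^{\alpha+\beta}c_{\alpha,\beta}=0$ almost everywhere. The series is integrable on $\R$, so $g_0=0$. Taking Fourier transforms shows that
\[
G(z)=\sum g_{\alpha,\beta}\,q^{\alpha+\beta}z^\alpha\bar z^\beta
\]
vanishes on the curve $z=\tilde a(\omega)$. By (L) and the Riemann--Lebesgue lemma, this curve meets every ray from the origin in nonzero points that accumulate at $0$. On a ray, $G$ is a convergent power series in $|z|$, so all its coefficients vanish. Thus $\sum_{\alpha+\beta=j}g_{\alpha,\beta}e^{i(\alpha-\beta)\varphi}=0$ for all $j$ and $\varphi$, and every $g_{\alpha,\beta}$ is zero. Density follows from the Hahn--Banach theorem.

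\paragraph{Gates}
We use Mergelyan's theorem \cite{rudin}. If a compact subset of $\mathbb C$ has connected complement, every function continuous on it and holomorphic in its interior is a uniform limit of polynomials.

Put $\rho_e=\rho_0-\tau_e$, and let $\chi(\rho)$ be smooth and zero for $\rho\le\rho_e$. Apply the theorem on $\{|z|\le\rho_e\}\cup[\rho_e,1]$ to the function equal to $0$ on the disc and to $\chi''$ on the segment. By symmetry the polynomials can be taken real. Integrating twice from $0$ gives polynomials $p_m$ that tend to $0$ uniformly on the disc and to $\chi$ in $C^2[0,1]$.

It follows that $p_m(W)\to\chi(\rho)uv^T$ in $C^2$ on compact subsets of $\mathcal G$, where the limit is read as zero if $\rho<\rho_e$. Indeed, when $\rho<\rho_e$, the matrix $p_m(W)$ is a Cauchy integral over $|z|=\rho_e$. On $\mathcal O$, it equals $p_m(\rho)uv^T$ plus a Cauchy integral over $|z|=3\rho_0/4$. Both integrals tend to zero together with their derivatives.

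For any two polynomials, $\off[p(W)D\,\hat p(W)^T]$ is a finite motif sum. Limits of drifts therefore include
\[
\chi(\rho)\off\big(u\,(W^lDv)^T\big),\qquad\text{their transposes,}\qquad
\chi(\rho)\hat\chi(\rho)\,(v^TDv)\off(uu^T),
\]
where $\hat\chi$ is a second function of the same kind. If $\chi$ also vanishes near $\rho_e$, we can take $\hat\chi=1$ on its support. Finally, $X_k$ is a combination of the fields $\off(u(W^lDv)^T)$ and $(v^TDv)\off(uu^T)$, with coefficients polynomial in $\rho$. This proves the proposition. \qed

\subsection*{Sorting the labels: proof of Proposition~\ref{sort}}

\paragraph{Critical values as coordinates}
For $s\in\mathcal C_N$, let $\pi_s(z)=\prod_i(z-s_i)$. Its critical points $\zeta_a\in(s_{a+1},s_a)$, $1\le a<N$, sum to zero. Put
\[
\ell_a=\log|\pi_s(\zeta_a)|,\qquad e_a=\Big(\frac1{s_i-\zeta_a}\Big)_{i=1}^N .
\]
Since $\pi_s'(\zeta_a)=0$, we have $e_a\in H$ and $\nabla\ell_a=e_a$. The identity $\diag(s)e_a=\one+\zeta_ae_a$ gives
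\begin{equation}\label{eig}
L_se_a=\zeta_ae_a,\qquad e_a\cdot s=N .
\end{equation}
The flow $\dot s=N^{-1}\phi(L_s)s$ therefore takes the form
\begin{equation}\label{ell}
\dot\ell_a=\phi(\zeta_a),\qquad a=1,\dots,N-1 .
\end{equation}

The map $\ell:\mathcal C_N\to\R^{N-1}$ is a diffeomorphism. This is a form of a theorem of Davis \cite{davis}, and we recall the reason. The vectors $e_a$ are independent by \eqref{eig}, so $\ell$ is a local diffeomorphism. The quantity $e^{\ell_a}=\max_{[s_{a+1},s_a]}|\pi_s|$ is continuous on $\overline{\mathcal C_N}$, is homogeneous of degree $N$, and vanishes exactly when $s_a=s_{a+1}$. Hence $\ell$ is proper, and so it is a covering of a simply connected space.

We may use locally Lipschitz functions $\phi$ in \eqref{ell}. By the Weierstrass theorem and Gronwall's inequality, they can be replaced by polynomials at the end. Along a compact family of trajectories with $\zeta_1>0>\zeta_2$, we may prescribe $\phi$ separately for positive and negative arguments. We proceed by induction on $N$.

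\paragraph{Three neurons}
Here $\zeta_2=-\zeta_1$ and $e^{\ell_1}+e^{\ell_2}=4\zeta_1^3$. So $\dot\ell_1$ and $\dot\ell_2$ can be any two smooth functions of $m=\log(e^{\ell_1}+e^{\ell_2})$. Lower $\ell_2$ by $S$, run $(\dot\ell_1,\dot\ell_2)=(-m,0)$ for a time $T$, and raise $\ell_2$ by $S$. As $S\to\infty$, this map tends to $(\ell_1,\ell_2)\mapsto(e^{-T}\ell_1,\ell_2)$, uniformly on compact sets. Repeating it with the indices exchanged brings $K$ arbitrarily close to $\ell=0$.

\paragraph{Separating the largest label}
Let $N\ge4$. For large $\Lambda$, we have $\zeta_1>0>\zeta_2$ throughout
\[
\mathcal R=\{\ell_1-\ell_a>\Lambda\text{ for all }a\ge2\}.
\]
Indeed, if all these differences tend to infinity, then $s/|s|$ tends to a positive multiple of $(N-1,-1,\dots,-1)$, where the inequalities hold.

To bring $K$ into $\mathcal R$, use $\phi(\zeta)=\log\max(\zeta,1)$. Under this flow, $\ell_1$ and all differences $\ell_1-\ell_a$ are nondecreasing. Trajectories from $K$, or from any dilation of $K$, thus stay in a cone $\{\ell_1\ge\max_a\ell_a-C\}$. At nonzero points of the closure of this cone we have $s_1>s_2$, and hence $\zeta_1>\max(\zeta_2,0)$. By compactness and homogeneity, there is $\vartheta\in(0,1)$ with $\zeta_2\le\vartheta\zeta_1$ on the cone, and $\zeta_1$ is comparable to $e^{\ell_1/N}$ there. In particular, the flow exists for all positive times.

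First dilate $K$, using a constant $\phi$, so much that $\zeta_1\ge1/\vartheta$ along the subsequent trajectories. Then $\dot\ell_1-\dot\ell_a\ge\log(1/\vartheta)$ for all $a\ge2$. After a finite time, the whole set lies in $\mathcal R$.

\paragraph{Sorting the remaining labels}
For a small $\delta>0$, write
\[
s=p\,(N-1,-1,\dots,-1)+\delta\,(0,y),\qquad p>0,\quad y\in\mathcal C_{N-1},
\]
and put $m_a=\ell_{a+1}-(N-1)\log\delta-\log N$. We have
\[
\pi_s(z)=\big(z-(N-1)p\big)\,\delta^{N-1}\pi_y\big((z+p)/\delta\big).
\]
Since $\sum y_i=0$, the following hold uniformly for $(p,y)$ in compact sets:
\begin{equation}\label{cluster}
\begin{aligned}
\zeta_1&=(N-2)p+O(\delta^2),& \ell_1&=\ell^\circ+N\log p+O(\delta^2),\\
\zeta_{a+1}&=-p+\delta\,\zeta_a(y)+O(\delta^2),& m_a&=\ell_a(y)+\log p+O(\delta),
\end{aligned}
\end{equation}
where $\ell^\circ=(N-1)\log(N-1)$. The map $(p,y)\mapsto(\ell_1,m)$ extends smoothly to $\delta=0$, where it is a diffeomorphism onto $\R^{N-1}$. By the implicit function theorem and the injectivity of $\ell$, the estimates \eqref{cluster} are also uniform for $(\ell_1,m)$ in compact sets.

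We now perform four operations, all within $\mathcal R$.
\begin{enumerate}
\item Lower $\ell_2,\dots,\ell_{N-1}$ by $(N-1)\log(1/\delta)$. Then $(\ell_1,m)$ ranges over a compact set that does not depend on $\delta$. Let $K'$ be the range of $m$.
\item Run $\dot\ell_1=N-2-\zeta_1$ with $\dot m=0$. By \eqref{cluster},
\[
\dot\ell_1=(N-2)\big(1-e^{(\ell_1-\ell^\circ)/N}\big)+O(\delta^2).
\]
After a long enough time, $\ell_1=\ell^\circ+O(\delta^2)$ and hence $p=1+O(\delta^2)$.
\item By induction, a finite sequence of functions $\hat\phi$ in the system \eqref{ell} for $N-1$ neurons brings $K'$ as close as desired to a fixed point $m^*$. For each of them, use $\phi(\zeta)=\hat\phi((\zeta+1)/\delta)$ for negative $\zeta$ and $\phi=0$ for positive $\zeta$. Then $\ell_1$ stays fixed, while
\[
\dot m_a=\hat\phi\big(\zeta_a(y)+O(\delta)\big),\qquad \ell(y)=m+O(\delta).
\]
For small $\delta$, these flows also bring $m$ close to $m^*$.
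\item Raise $\ell_2,\dots,\ell_{N-1}$ by a common amount, so that they equal $m_a-S_0$, with $m$ the outcome of the previous step. Here $S_0$ is fixed so that $(\ell^\circ,m^*-S_0\one)\in\mathcal R$.
\end{enumerate}
The last point depends only on $N$, and we take it as $\ell(s^*)$. \qed

\subsection*{Steering a labelled network: proof of Proposition~\ref{steer}}

For $p,q\in H$, let $R_p=\off(pu^T)$ and $C_q=\off(uq^T)$. At $W_0$ we have $R_p\one=(N-1)p$ and $C_q\one=-q$. By \eqref{first}, their Lie bracket at $W_0$ is
\begin{equation}\label{bracket}
[R_p,C_q]=\off\big(\delta u(R_p)\,q^T-p\,\delta u(C_q)^T\big)=\frac1{w_0}\off(pq^T).
\end{equation}
The matrices $pq^T$, $p\one^T$, $\one q^T$ and $\one\one^T$ span all $N\times N$ matrices. Hence $U$, $R_p$, $C_q$ and their brackets span all directions at $W_0$.

The corrected fields
\[
\hat R_p=R_p-\frac{R_p\tau}{U\tau}U,\qquad \hat C_q=C_q-\frac{C_q\tau}{U\tau}U
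\]
are tangent to the level sets of $\tau$. The coefficients of $U$ vanish at $W_0$, so the correction changes the brackets there only by multiples of $U$. Thus the corrected fields and their brackets span the tangent space of the level set at $W_0$, and at all nearby points. This is the rank condition imposed on $\mathcal O$.

A point is cyclic exactly when $s,Bs,\dots,B^{N-2}s$ is a basis of $H$. Cyclic points are open and dense in every level set. A cyclic pair $(B,s)$ is parametrized by this basis and by the $N-2$ free coefficients of the characteristic polynomial of $B$. The cyclic pairs therefore form two connected components, distinguished by the orientation of the basis. The same holds within each level set, because scaling $(B,s)$ preserves cyclicity and shrinks any path into $\mathcal O$. A transposition of two neurons has determinant $-1$ on $H$, so it exchanges the components. Consequently, $\mathcal E$ meets the component that contains $\Gamma(\tau_e)$.

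We now use the Chow--Rashevskii theorem \cite{agrachevsachkov}. If a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many trajectories of these fields and their negatives. It gives a path of cyclic points from $\Gamma(\tau_e)$ into $\mathcal E$ that solves
\[
\dot W=\hat R_{p(t)}+\hat C_{q(t)},\qquad 0\le t\le1,
\]
with piecewise constant $p$ and $q$.

Add $(\tau_e-\tau_2)U/(U\tau)$ to the right side and start at $\Gamma(\tau_2)$ instead. If $\tau_2$ is close to $\tau_e$, the new path is still cyclic and still ends in $\mathcal E$. Along it, $\dot\tau=\tau_e-\tau_2>0$. Expand $p(t)$ and $q(t)$ in the basis $u,y_0,\dots,y_{N-2}$. This writes the velocity as a combination of $U$, $X_k$ and $X_k^T$. Its coefficients are piecewise smooth functions of $t$, and hence of $\tau$. They define a gated field that has this path as a trajectory. Continuous dependence on the initial point completes the proof. \qed

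\subsection*{Locking the connections: proof of Proposition~\ref{lock}}

Let $\mathcal B$ consist of the allowed matrices with $W_{ij}>w_0-\delta$ on the edges of $A$ and $W_{ij}<\delta$ on the other pairs. The rates increase with the weights. By admissibility, for small $\delta$ there is $r_1<r_0$ such that
\[
b\le r_i\le r_1\ \text{ on }\overline{\mathcal B},\qquad \theta r_1<w_0-2\delta,\qquad 2\delta<\theta b .
\]
On $\overline{\mathcal B}$ we then have $V_{ij}\ge b\delta$ on edges and $V_{ij}\le-b\delta$ on the other pairs. Moreover, $Wr=r-b\one\le(1-b/r_1)r$, so $\rho\le1-b/r_1<\rho_0$. This proves (a) for all small $\tau_e$.

Choose a point of $\mathcal B$ with all weights in $(0,w_0)$, and follow $V$ backward in time:
\[
\dot W_{ij}=r_j(\theta r_i-W_{ij}).
\]
When all weights lie in $[m,w_0]$ with $m\ge0$,
\[
g(m):=\frac{w_0(1-\rho_0)}{1-(N-1)m}\le\theta r_i\le w_0 .
\]
Since $\rho_0\le1/2$, the function $m(1-(N-1)m)$ is strictly increasing on $[0,w_0]$. Hence $g(m)>m$ for $m<w_0$. The weights therefore stay below $w_0$, and their minimum $m$ satisfies $\dot m\ge b\,(g(m)-m)$ almost everywhere. So $m$ tends to $w_0$.

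We have obtained a trajectory $\gamma(t)$, $t\le0$, of $V$ with $\gamma(0)\in\mathcal B$ and $\gamma(t)\to W_0$ as $t\to-\infty$. The function $\tau(\gamma(t))$ is smooth and positive, and tends to zero as $t\to-\infty$. By Sard's theorem it has arbitrarily small regular values $\tau_e$. Let $t_e$ be the last time at which it equals $\tau_e$. Then $V\tau>0$ at $\gamma(t_e)$, and $\tau>\tau_e$ afterwards. As $\tau_e\to0$ we have $t_e\to-\infty$, so $\gamma(t_e)\in\mathcal O$ for small $\tau_e$. A small neighbourhood $\mathcal E$ of $\gamma(t_e)$ in its level set satisfies (b). \qed

\subsection*{Leaving an equilibrium}

The following standard type of estimate is used three times below.

\begin{lemma}\label{ray}
Consider $\dot z=z+g_1(z,m)$ and $\dot m=Qm+g_2(z,m)$, where $Q$ has operator norm at most $1/2$. Suppose that $g=(g_1,g_2)$ and its derivative vanish at $0$, and that its second derivatives are bounded by $C_0$ on a fixed ball around $0$. For every $R$ there are $C$ and $t_1$, depending only on $R$, $C_0$ and the ball, with the following property. A solution that equals $e^{t_0}(\xi,\nu)$ at time $t_0$, with $|\xi|,|\nu|\le R$, satisfies
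\[
|e^{-t}z-\xi|\le Ce^t,\qquad |e^{-t}m|\le Re^{-(t-t_0)/2}+Ce^t\qquad(t_0\le t\le t_1).
\]
As $t_0\to-\infty$ and $\xi\to\xi^*$, these solutions converge to a solution that depends only on $\xi^*$. The convergence is locally uniform in $t$ and uniform in $\nu$.
\end{lemma}

\begin{proof}
The variables $(\hat z,\hat m)=e^{-t}(z,m)$ satisfy
\[
\dot{\hat z}=e^tG_1,\qquad \dot{\hat m}=(Q-I)\hat m+e^tG_2,\qquad G=e^{-2t}g(e^t\hat z,e^t\hat m).
\]
For very negative $t_1$, the function $G$ is bounded and Lipschitz on $|\hat z|,|\hat m|\le R+1$, uniformly for $t\le t_1$. Variation of constants gives the two estimates and shows that the solution stays in this set.

Take a second solution that starts at $t_0'\le t_0$ with data $(\xi',\nu')$. The distance $d(t)$ between the rescaled solutions obeys
\[
d(t)\le|\xi-\xi'|+Ce^{t_0}+Ce^{-(t-t_0)/2}+C\int_{t_0}^te^{t'}d(t')\,dt' .
\]
Gronwall's inequality gives $d(t)\le C'\big(|\xi-\xi'|+e^{t_0}+e^{-(t-t_0)/2}\big)$, which proves the convergence.
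\end{proof}

\subsection*{Combining the stages: proof of Theorem~\ref{main}}

Let $\Xi_0$ be the set of unit vectors $-Ph(Z)/|Ph(Z)|$ with $Z$ $c$-separated. We may assume that it is nonempty. It is compact and invariant under relabelling, and its elements have distinct entries. Let $\Xi$ be a closed neighbourhood of $\Xi_0$ in $H$, of radius at most $1/2$, with the same properties. We construct the stages in reverse order.

\paragraph{Amplification, steering and locking}
By \eqref{normal}, the gated field $Y_3=\tau U+X_0$ satisfies Lemma~\ref{ray} with $z=(\tau,s)$, $m=n$ and $Q=0$. The limiting solution for $\xi^*=(1,s^*)$ is
\[
x(t)=e^t(1,s^*,0)+O(e^{2t}).
\]
While $e^t$ is small, $\dot\tau>0$ along this solution and along those that approximate it. By \eqref{eig}, $L_{s^*}$ has distinct eigenvalues and $s^*$ is orthogonal to none of its eigenvectors. The pair $(L_{s^*},s^*)$ is therefore cyclic, and so is $x(t)$ for small $e^t$. Let $\Gamma(\tau)$ be this initial arc, parametrized by the clock.

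Choose $\tau_e$ within the range of $\Gamma$, together with $\mathcal E$, by Proposition~\ref{lock}. Enlarge $\mathcal E$ to include all its relabellings. Proposition~\ref{steer} gives $\tau_2$ and a gated field $Y_4$ that carries a neighbourhood of $\Gamma(\tau_2)$ into $\mathcal E$. By the convergence in Lemma~\ref{ray}, there is an open neighbourhood $\mathcal N$ of $s^*$ such that, for all small $\varepsilon$, the field $Y_3$ carries
\begin{equation}\label{handover}
\{\varepsilon(1,\xi,\nu):\ \xi\in\mathcal N,\ |\nu|<1\}
\end{equation}
into that neighbourhood of $\Gamma(\tau_2)$.

\paragraph{Sorting}
Apply Proposition~\ref{sort} to $K=\{\xi/|\xi|:\xi\in\Xi\}\cap\mathcal C_N$ and $\mathcal N$. After rescaling time, the resulting composition is the flow on $[0,1]$ of $\dot s=\sum_k\phi_k(t)L_s^ks$, with finitely many piecewise constant $\phi_k$. Set
\[
Y_2=\varepsilon U+\sum_k\varepsilon^{-k}\phi_k(\tau/\varepsilon)X_k .
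\]
In the variables $\hat x=x/\varepsilon$, equation \eqref{normal} gives, on bounded sets,
\[
\dot{\hat\tau}=1+O(\varepsilon),\qquad
\dot{\hat s}=\sum_k\phi_k(\hat\tau)(L_{\hat s}+\hat n)^k\hat s+O(\varepsilon),\qquad
\dot{\hat n}=O(\varepsilon).
\]
Use $\hat\tau$ as the independent variable. For small $\varepsilon$, it follows that $Y_2$ carries every point with
\begin{equation}\label{entry}
\tau=\tau_1:=\tfrac12c_0\varepsilon^2,\qquad s=\varepsilon\,\xi/|\xi|+O(\varepsilon^2),\qquad n=O(\varepsilon^2),\qquad \xi\in\Xi,
\end{equation}
into a relabelling of the set \eqref{handover}.

\paragraph{Starting the clock}
For $0<\varepsilon'\le\varepsilon^3$, let
\[
K_0=\{\varepsilon'(\hat\tau,\xi,\nu):\ \xi\in\Xi,\ |(\hat\tau,\nu)|\le1\}.
\]
Follow $Y_1=X_0$ from $K_0$, starting at time $\log\varepsilon'$. Lemma~\ref{ray}, with $z=s$ and $m=(\tau,n)$, gives $s=e^t\xi+O(e^{2t})$ and $|x|=O(e^t)$. Then \eqref{normal} gives $|\tau|+|n|=O(\varepsilon'+e^{2t})$. Integrating \eqref{start}, we find
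\[
\tau=\tfrac12c_0e^{2t}|\xi|^2+O(\varepsilon^3)\qquad\text{for }e^t\le3\varepsilon .
\]
The clock therefore first reaches $\tau_1$ at a point of the form \eqref{entry}, with constants independent of $\varepsilon$ and $\varepsilon'$. At such points $Y_1\tau=c_0\varepsilon^2+O(\varepsilon^3)>0$. Fix $\varepsilon$ small enough for all the statements above, with $\tau_1<\varepsilon<\tau_2$. Let $K_1$ be the closure of the set of these arrival points over all $\varepsilon'\le\varepsilon^3$.

\paragraph{A single smooth field}
Let $Y$ equal $Y_1,Y_2,Y_3,Y_4$ on the four intervals of the clock separated by $\tau_1,\varepsilon,\tau_2$. It carries $K_1$ into a compact subset of $\mathcal E$. Its coefficients have finitely many jumps. Replace each jump by a smooth convex interpolation over a short interval of $\tau$ that begins at the jump. Near the compact set of crossing points, both adjacent fields increase $\tau$. Their convex combinations thus have bounded $dW/d\tau$, and the effect of the interpolation tends to zero with the length of the interval. We may therefore assume that $Y$ is smooth.

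Let $\chi(\tau)$ be a smooth cutoff that falls from $1$ to $0$ strictly inside a short interval ending at $\tau_e$. Near the arrival points in $\mathcal E$, both $Y\tau$ and $V\tau$ are positive. Hence $dW/d\tau$ is bounded there for the field
\[
Y_\mu=\chi Y+\mu V,
\]
uniformly in $\chi$ and in $\mu>0$. Fix the interval so short that trajectories entering it near those from $K_1$ still arrive in $\mathcal E$. For any fixed $\varepsilon'$ and all small $\mu>0$, every trajectory of $Y_\mu$ from $K_0$ then reaches $\mathcal E$. It continues along $\mu V$ into a relabelling of $\mathcal B$.

By compactness, these trajectories take bounded time, and stay in a compact subset of $\mathcal G$ away from the weight bounds. By Proposition~\ref{gate}, there are windows for which $\Delta_F$ is arbitrarily $C^2$-close to $Y_\mu$ near this set, near $W_0$, and on all relabellings of $\overline{\mathcal B}$. For these windows, Proposition~\ref{lock}(a) shows that every trajectory from $K_0$ ends at a copy of the target.

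We may also require $\Delta_F(W_0)=0$. By symmetry, $\Delta_F(W_0)$ is a multiple of $W_0$, and it is small because $Y_\mu(W_0)=0$. It is cancelled by adding a small multiple of a fixed nonzero, nonnegative window.

\paragraph{Arbitrarily small perturbations}
It remains to choose $\varepsilon'$, $\mu$ and $F$ so that all small $c$-separated perturbations reach $K_0$. The linearization of $\Delta_F$ at $W_0$ commutes with relabelling. For small $\mu$ and accurate approximation, it is close to the projection $(\tau,s,n)\mapsto(0,s,0)$. Its spectral subspace for the eigenvalues near $1$ is thus a graph over $H$, and is isomorphic to $H$ as a representation of the permutation group. Any operator on $H$ that commutes with all permutations is a scalar. So the linearization acts on this subspace as a single number close to $1$, and on the complementary spectral subspace it has small norm.

After a linear change of coordinates close to the identity and a rescaling of time, Lemma~\ref{ray} applies to $\Delta_F$. The bound $C_0$ depends only on $\chi Y$, which is already fixed. For a $c$-separated $Z$, take $e^{t_0}=|\delta s(Z)|$. By \eqref{sB}, this is comparable to $|Z|$, so $R$ can be chosen independently of $Z$. At time $\log\varepsilon'$ the lemma gives
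\[
\frac{x}{\varepsilon'}=\Big(0,\,-\frac{Ph(Z)}{|Ph(Z)|},\,0\Big)+O(\varepsilon')+O\big(\sqrt{|Z|/\varepsilon'}\big)+o(1).
\]
The last term comes from the change of coordinates, and tends to zero with $\mu$ and the approximation error. Choose first $\varepsilon'$, then $\mu$, then $F$, and finally $\sigma_0$, so that the errors together are smaller than the radius used to define $\Xi$. Then $x\in K_0$, and the theorem follows. \qed

\subsection*{Stochastic dynamics: proof of Theorem~\ref{random}}

Each $h_i-h_j$ with $i\ne j$ is a nonzero linear function of $Z$. For small $c$, the matrix $Z$ is therefore $c$-separated with probability at least $1-\delta/2$. Separation is unchanged by scaling, so Theorem~\ref{main} gives (a). Choose $T_0$ so that the averaged dynamics reach a copy of the target by time $T_0$ with probability at least $1-\delta$.

Now condition on a $c$-separated $Z$, and let $\bar W$ be the averaged solution. By bounded convergence, (b) follows once we show that
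\begin{equation}\label{avg}
\sup_{t\le T}|W(t/\eta)-\bar W(t)|\to0\quad\text{in probability.}
\end{equation}
Averaging principles for related plasticity models are proved in \cite{robert}. Here monotonicity gives a direct argument. The row sums of $\bar W$ stay below $1$. This holds in $\mathcal O$ and on the way from $\mathcal E$ to $\mathcal B$ by construction. In $\mathcal B$ it follows from $b\sum_jW_{ij}\le r_i-b<r_0-b\le b$. Fix $q<1$ that bounds the row sums in a neighbourhood of $\bar W([0,T])$. We construct all spike trains by thinning the same Poisson measures \cite{bremaud}.

\paragraph{Prescribed weights}
Consider a network whose weights are a deterministic step function $M(\eta t)$, with finitely many steps and row sums at most $q$. Let $G\ge0$ be bounded and compactly supported. We claim that $\eta$ times the sum of $G(t_i-t_j)$ over spike pairs up to time $t/\eta$ converges in probability to $\int_0^t\Delta_G(M(t'))_{ij}\,dt'$, uniformly for $t\le T$.

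Let $\Lambda$ be the supremum of the $L^4$ norms of the intensities over a bounded time interval. Split each spike train into its compensator and a martingale. The Burkholder--Rosenthal inequality gives
\[
\Lambda\le b+q\Lambda+C(\Lambda^{1/2}+\Lambda^{1/4}).
\]
Thus the intensities, and the spike counts in unit intervals, have fourth moments bounded uniformly in time and in $\eta$.

On one step of $M$, compare the network with the stationary network that has the same weights. Let $e(t)$ be the largest expected absolute difference between corresponding intensities. This function is bounded and satisfies $e\le q\,a*e$ during the step. Iterating shows that $e$ tends to zero with the time elapsed in the step, uniformly in $\eta$. The expected fraction of unit intervals in which the two networks differ therefore tends to zero. By the moment bound and the Cauchy--Schwarz inequality, their pair sums differ by $o(1/\eta)$ in expectation. The ergodic theorem for the stationary network proves the claim for each $t$. Uniformity follows because the pair sums increase with $t$.

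\paragraph{Plastic weights}
Use the maximum norm on matrices. On a grid $t_k$ in $[0,T]$, define
\[
M^\pm_{ij}(t)=\max\big(\bar W_{ij}(t_k)\pm\varepsilon e^{Lt_k},\,0\big),\qquad t_k\le t<t_{k+1},\quad i\ne j .
\]
Let $S^\pm$ be the spike trains of the networks with these prescribed weights. Up to and including the first time at which $W$ leaves $[M^-,M^+]$, we have $S^-\le S\le S^+$, because $a\ge0$.

Apply the claim to the positive and negative parts of $F$, whose drifts are Lipschitz near $\bar W$. For a fine grid, the sum of the unclipped weight changes up to time $t/\eta$ differs from $\int_0^t\Delta_F(\bar W)$ by at most $C\varepsilon e^{Lt}/L+o_{\mathbb P}(1)$, until that first exit. Both $W$ and $\bar W$ are obtained from their unclipped increments by the Skorokhod reflection map on $[0,\wm]$. This map is Lipschitz in the supremum norm on every time interval, with a universal constant \cite{kruk}. Hence, up to and including the first exit,
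\[
|W(t/\eta)-\bar W(t)|\le C'\varepsilon e^{Lt}/L+o_{\mathbb P}(1).
\]
Take $L=4C'$, and then $\varepsilon$ so small that $M^\pm$ lie in the chosen neighbourhood of $\bar W$. Take the grid so fine that an exit at time $t$ requires a distance of at least $\varepsilon e^{Lt}/2$. The probability of an exit then tends to zero. Since $\varepsilon$ can be arbitrarily small, \eqref{avg} follows. \qed

\end{document}
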